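# THE CRITICAL DEGREE OF MONOTONICITY ON $C^{1,\gamma}$ SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a real reflexive Banach space, $A$ a set-valued map from $X$ to $X^*$, and $\alpha\ge1$. We call $A$ *$\alpha$-monotone* if, for some $c>0$,

$$(1)\qquad \forall (x,p),(x',p')\in\operatorname{graph}(A),\quad \langle p-p',x-x'\rangle\ge c\|x-x'\|^\alpha .$$

No continuity, boundedness or maximality is assumed.

Condition (1) is the main example of the "degree of monotonicity" of Aubin (1983). His Corollary 3 treats a convex function $V$ with $\operatorname{Dom}V\subset\operatorname{Dom}A$. Under a continuity assumption, it gives an exact formula for the range of $A+\partial V$ when $\alpha=1$, and surjectivity for every $\alpha>1$.

Suppose, however, that $\operatorname{Dom}A$ contains a segment $[x,x']$. Cutting it into $N$ equal parts and adding the inequalities (1), we get

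$$\langle p-p',x-x'\rangle\ge cN^{2-\alpha}\|x-x'\|^\alpha\quad\text{for all }N.$$

So for $\alpha<2$ these statements apply only when $\operatorname{Dom}V$ is a single point. Any version with more content must allow nonconvex constraint sets.

We determine how far from convex such a set has to be, among submanifolds$^{(1)}$. The answer depends on

a) the *room* around the set, measured by its dimension $d$ and the dimension $n$ of the space;

b) its *flatness*, measured by the Hölder exponent $\gamma$ of its tangent planes.

The critical exponent is

$$(2)\qquad \alpha_*:=1+\gamma+(1-\gamma)\frac dn .$$

**Theorem 1.** Let $X=\mathbb R^n$, $1\le d<n$, $0\le\gamma\le1$ and $1\le\alpha<2$.

a) If $\alpha\le\alpha_*$, the domain of every $\alpha$-monotone map meets every $d$-dimensional $C^{1,\gamma}$ submanifold in a set of $\mathcal H^d$-measure zero.

b) If $\alpha>\alpha_*$, there is a map $f:\mathbb R^d\to\mathbb R^{n-d}$, of arbitrarily small $C^{1,\gamma}$ norm, whose graph $\Gamma$ is the domain of a continuous, single-valued, $\alpha$-monotone map $A$. This map can be chosen so that $A+N_\Gamma$ is surjective and so that some convex function $g:\mathbb R^n\to\mathbb R$ satisfies

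$$(3)\qquad \forall x\in\Gamma,\ \forall z\in\mathbb R^n,\quad g(z)\ge g(x)+\langle A(x),z-x\rangle+|z-x|^\alpha .$$

▲

For instance, the threshold is $3/2$ for $C^1$ arcs in the plane and $2-1/n$ for $C^1$ hypersurfaces. Above the threshold, an arbitrarily slight bending of a $d$-plane gives a constraint set on which Aubin's inequality and his surjectivity conclusion both hold for a suitable $A$. At or below it, no $C^{1,\gamma}$ bending makes the inequality possible.

We can also say how large a part of the submanifold the domain may occupy below the threshold. From now on, $\sigma:=\alpha-1$.

**Theorem 2.** Let $1\le d\le n$, $0\le\gamma\le1$ and $1<\alpha<2$. Let $\Gamma$ range over the $d$-dimensional $C^{1,\gamma}$ submanifolds of $\mathbb R^n$, and $A$ over the $\alpha$-monotone maps. Then

$$(4)\qquad \sup\ \dim_H(\Gamma\cap\operatorname{Dom}A)=\min\{d,\ d\sigma+(n-d)(\sigma-\gamma)_+\}.$$

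▲

**Corollary 3.** Let $n\ge2$ and $1<\alpha<2$.

a) Some $\alpha$-monotone map on $\mathbb R^n$ has a connected domain with more than one point if and only if $\alpha>1+1/n$.

b) For a convex function $g$ on $\mathbb R^n$, let $S_\alpha(g)$ be the set of points $x$ for which there are $p\in\mathbb R^n$ and $c>0$ such that
$$g(z)\ge g(x)+\langle p,z-x\rangle+c|z-x|^\alpha\quad\text{for all $z$ near }x.$$
Let $1\le d<n$ and $0\le\gamma\le1$. Some set $S_\alpha(g)$ contains a $d$-dimensional $C^{1,\gamma}$ submanifold if and only if $\alpha>\alpha_*$. ▲

In infinite dimension the term $d/n$ disappears, and the critical value is still excluded.

**Theorem 4.** Let $X$ be reflexive and infinite-dimensional, $d\ge1$, $0\le\gamma\le1$ and $1\le\alpha<2$. Some $d$-dimensional $C^{1,\gamma}$ submanifold of $X$ lies in the domain of an $\alpha$-monotone map if and only if $\alpha>1+\gamma$. ▲

**Remark.** Aubin uses monotonicity to compensate for the unboundedness of the constraint set, and one might hope to compensate for nonconvexity in the same way. On a $C^{1,\gamma}$ submanifold, bounded normals $v,v'$ at nearby points $x,x'$ satisfy $\langle v-v',x-x'\rangle\ge-C\|x-x'\|^{1+\gamma}$. To absorb this bound in (1) we would need $\alpha\le1+\gamma$. Theorems 1 and 4 show that this never happens when $\gamma<1$.

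The obstruction on segments is classical; see Zălinescu (1983) for convex functions, and Liu-Moursi-Vanderwerff (2022) for uniformly monotone operators on Hilbert spaces. The countability of $S_1(g)$ belongs to the theory of singularities of convex functions (Alberti-Ambrosio-Cannarsa (1992)). That $S_\alpha(g)$ is Lebesgue null for $\alpha<2$ follows from Alexandrov's theorem.

By (1), the inverse of $A$ is Hölder continuous with exponent $1/\sigma>1$. Thus Theorem 1 b) is a monotone form of the phenomenon found by Whitney (1935). The upper bound for $d=n$ is a Sard-type estimate, and our covering argument adapts the method used for such estimates (see Norton (1986) and Bates (1993)).

The construction borrows the idea of successive corrugations from Nash (1954) and Kuiper (1955). Tangent and normal directions are used cyclically, as in Lewicka (2022). To our knowledge, the exponent (2), the dependence on $\gamma$ in (4), and the existence of nontrivial connected domains for $\alpha<2$ are new.

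We prove the obstruction first. The letters $c$ and $C$ denote positive constants that may change from line to line. When $\gamma<\sigma$ we set

$$(5)\qquad D:=d\sigma+(n-d)(\sigma-\gamma).$$

Note that $D=d$ exactly when $\alpha=\alpha_*$.

**Proposition 5.** Let $1\le d\le n$ and $0\le\gamma<\sigma<1$. If $A$ is $\alpha$-monotone on $\mathbb R^n$ and $\Gamma$ is a $d$-dimensional $C^{1,\gamma}$ submanifold, then $\mathcal H^D(\Gamma\cap\operatorname{Dom}A)=0$.

*Proof.*

a) By countable subadditivity, we may assume that $\Gamma$ is the graph of a $C^{1,\gamma}$ map $f$ over a closed ball of $\mathbb R^d$, and that $\operatorname{graph}(A)$ is a bounded subset of $\Gamma\times\mathbb R^n$. Its closure still satisfies (1), so we may take it compact.

The range $P$ of $A$ is then compact. By (1), each $p=(a,b)\in P\subset\mathbb R^d\times\mathbb R^{n-d}$ comes from exactly one point $(t,f(t))$, and we write $t=t(p)$. When $d=n$, the terms in $b$ are absent throughout. It suffices to show that $\mathcal H^D(t(P))=0$.

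Let $J(t)$ be the transpose of the derivative of $f$ at $t$. We insert the Taylor expansion of $f$ in (1) and divide by $|t'-t|$. For $p,p'\in P$ this gives

$$(6)\qquad |t'-t|^\sigma\le C\,|a'-a+J(t)(b'-b)|+C\,|b'-b|\,|t'-t|^\gamma .$$

b) For $p\in P$ and $\delta>0$, consider the box

$$R(p,\delta):=p+\{(u,v)\ :\ |u+J(t(p))v|\le\delta^\sigma,\ |v|\le\delta^{\sigma-\gamma}\}.$$

Its volume is a fixed multiple of $\delta^D$. We claim that there is $L>1$ such that

$$(7)\qquad R(p,\delta)\cap R(p',\delta)\ne\emptyset\ \Longrightarrow\ |t-t'|\le L\delta\ \text{ and }\ R(p',\delta)\subset R(p,L\delta).$$

Indeed, a common point and the bound $|J(t)-J(t')|\le C|t-t'|^\gamma$ give

$$|b'-b|\le2\delta^{\sigma-\gamma},\qquad |a'-a+J(t)(b'-b)|\le2\delta^\sigma+C\delta^{\sigma-\gamma}|t'-t|^\gamma .$$

Since $\gamma<\sigma$, inequality (6) yields $|t-t'|\le C\delta$. Hence $|J(t)-J(t')|\le C\delta^\gamma$, and the inclusion follows from the triangle inequality.

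c) Let $\delta\le1$, and choose a maximal disjoint family of boxes $R(p_i,\delta)$. They lie in a fixed bounded set, so there are at most $C\delta^{-D}$ of them. By (7), the boxes $R_i:=R(p_i,L\delta)$ cover $P$.

If $R_j$ meets $R_i$, then $R(p_j,\delta)\subset R(p_i,L^2\delta)$. Comparing volumes, we see that no point belongs to more than $L^{2D}$ of the $R_i$. Their diameters tend to $0$ with $\delta$, and $P$ is compact. Therefore

$$(8)\qquad \sum_i\operatorname{vol}(R_i\setminus P)\to0\quad\text{as }\delta\to0 .$$

Let $T_i$ be the affine map

$$p_i+(u,v)\mapsto\big((L\delta)^{-\sigma}(u+J(t(p_i))v),\ (L\delta)^{\gamma-\sigma}v\big).$$

It sends $R_i$ onto the product $Q$ of the two unit balls. For $p,p'\in P\cap R_i$, both $t$ and $t'$ are within $L^2\delta$ of $t(p_i)$, by (7). So (6) becomes

$$(9)\qquad |t-t'|\le C\delta\,|T_ip-T_ip'|^{1/\sigma}.$$

d) Fix an integer $N$. Call $R_i$ *full* if every point of $Q$ is within $1/N$ of $T_i(P\cap R_i)$.

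A box that is not full satisfies $\operatorname{vol}(R_i\setminus P)\ge c_N\delta^D$. By (8), there are only $o(\delta^{-D})$ such boxes, and for each of them $\operatorname{diam}t(P\cap R_i)\le C\delta$.

In a full box, any two points of $T_i(P\cap R_i)$ are joined within this set by $N$ steps of length at most $5/N$, because $Q$ is convex. Then (9) gives $\operatorname{diam}t(P\cap R_i)\le C\delta N^{1-1/\sigma}$. Altogether,

$$\sum_i\big(\operatorname{diam}t(P\cap R_i)\big)^D\le o(1)+CN^{D(1-1/\sigma)} .$$

We let $\delta\to0$ and then $N\to\infty$. Since $\sigma<1$, we obtain $\mathcal H^D(t(P))=0$. ■

We turn to the construction. For a $C^1$ function $\psi$ we write

$$\psi[s,t]:=\psi(t)-\psi(s)-\langle\nabla\psi(s),t-s\rangle .$$

In one variable, when $\psi'$ is absolutely continuous, $\psi[s,t]$ is the integral of $|t-\tau|\,\psi''(\tau)$ over the segment between $s$ and $t$.

One corrugation involves three functions of one variable. The function $F$ is the profile of a wave. The function $H$ is convex in the height, and so produces convexity along the slopes of the wave. At the crests and troughs, where this fails, the function $U$ supplies the missing convexity, at the price of a small concavity elsewhere.

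Fix $0<\theta<1$ and put

$$F(t):=\int_0^t\operatorname{sgn}(\sin\tau)\,|\sin\tau|^\theta\,d\tau .$$

This function is even and $2\pi$-periodic, and $F(t+\pi)=F(\pi)-F(t)$. Its derivative is $\theta$-Hölder and absolutely continuous, with $|F'|\le1$ and $|F''|\le|\sin|^{\theta-1}$. If $\rho(y)$ is the distance from $y$ to $\{0,F(\pi)\}$, then

$$(10)\qquad \rho(F(t))\le C|\sin t|^{1+\theta}.$$

Define $H$ by $H(0)=H'(0)=0$ and

$$H'':=\rho^{-2\theta/(1+\theta)}\ \text{ on }[-1,F(\pi)+1],\qquad H'':=0\ \text{ elsewhere}.$$

Since $2\theta/(1+\theta)<1$, the function $H$ is convex and $C^1$, and $H'$ is bounded.

Finally, let $0<\eta<1/4$ and let $\Lambda\ge1$ be an integer. Set

$$Z:=[0,2\pi]+2\pi\Lambda\mathbb Z,\qquad w:=\big(\eta|\sin|^{\theta-1}+\mathbf 1_{\{|\sin|\le2\eta\}}\big)\mathbf 1_Z .$$

For Theorem 1 we only need $\Lambda=1$, in which case $Z=\mathbb R$. Let $\mu$ be the mean of the periodic function $w$, and define $U$ by $U(0)=U'(0)=0$ and $U''=w-\mu$. The integral of $w$ over one period is at most $C\eta$, so

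$$(11)\qquad \mu\le C\eta/\Lambda,\qquad |U'|\le C\eta .$$

**Lemma 6.** Let $s,t\in Z$, $h:=|t-s|$, $|\xi|\le\eta/2$ and $y_0,y_1\in\mathbb R$. Put
$$S:=U[s,t]+\xi F[s,t]+H[y_0,y_1].$$
Then

$$(12)\qquad S\ge-C\eta h\min(h/\Lambda,1).$$

Suppose in addition that $y_0=F(s)+e_0$ and $y_1=F(t)+e_1$, where

$$(13)\qquad |e_0|,|e_1|\le\eta^{1+\theta}/16,\qquad |e_1-e_0|\le\eta^\theta h/16 .$$

Then

$$(14)\qquad S\ge ch\min(h,\eta)-C\eta h\min(h/\Lambda,1).$$

The constants depend only on $\theta$.

*Proof.*

a) We always have $H[y_0,y_1]\ge0$. If $h\ge\pi\Lambda$, then (11) and $|F'|\le1$ give $S\ge-C\eta h$. This implies both (12) and (14), after enlarging $C$.

Now let $h<\pi\Lambda$. The segment $I$ between $s$ and $t$ lies in $Z$, since any gap of $Z$ has length $2\pi(\Lambda-1)\ge\pi\Lambda$. On $I$ we have $|\xi F''|\le w/2$. Hence

$$S\ge\tfrac12\int_I|t-\tau|\,w(\tau)\,d\tau+H[y_0,y_1]-\tfrac12\mu h^2 .$$

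With (11), this proves (12). To obtain (14), it remains to bound the first two terms below by $ch\min(h,\eta)$. On $Z$, the function $w$ agrees with an even $\pi$-periodic function, and $F$ is even. So we may assume $s<t$.

b) Suppose that $|\sin|\le\eta$ somewhere in $[s,s+3h/4]$. Then $w\ge1$ on a subinterval of length $\min(3h/4,\eta)$, and $t-\tau\ge h/4$ there. The integral alone gives the required bound.

c) Otherwise, $|\sin|>\eta$ on $[s,s+3h/4]$. A translation by $\pi$ replaces $F$ by $F(\pi)-F$, and $H''$ is invariant under $y\mapsto F(\pi)-y$. We may therefore assume that $[s,s+3h/4]\subset(0,\pi)$.

The function $F$ increases on $[0,\pi]$. If $t>\pi$, then $F(t)=F(2\pi-t)$ and $s+h/2\le2\pi-t\le\pi$. In all cases, $F(t)\ge F(s+h/2)$.

Let $r$ be the maximum of $\sin$ on $[s,s+h/2]$. Then $r>\eta$ and $r\ge h/(2\pi)$. By concavity, $\sin\ge r/2$ on at least half of this interval. Thus $F(t)-F(s)\ge r^\theta h/8$, and (13) gives

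$$y_1-y_0\ge v:=r^\theta h/16 .$$

The interval $[y_0,y_0+v]$ lies in $[-1,F(\pi)+1]$. On it, (10) and (13) give

$$\rho\le\rho(F(s))+|e_0|+v\le Cr^{1+\theta},$$

so that $H''\ge cr^{-2\theta}$. Consequently $H[y_0,y_1]\ge cr^{-2\theta}v^2\ge ch^2$. ■

We now superpose corrugations at all scales. Points of $\mathbb R^n$ are written $(t,y)\in\mathbb R^d\times\mathbb R^{n-d}$.

**Proposition 7.** Let $1\le d<n$ and $0\le\gamma<\sigma<1$. Let $\lambda\in[0,d)$ be rational, with $d-\lambda<D$. Then there exist

i) a map $f:\mathbb R^d\to\mathbb R^{n-d}$ of finite $C^{1,\gamma}$ norm;

ii) a set $E\subset\mathbb R^d$ with $\dim_HE\ge d-\lambda$, equal to $\mathbb R^d$ if $\lambda=0$;

iii) a function $\varphi(t,y)=M|t|^2+G(t,y)$, where $M>0$ and $G$ is $C^1$ with bounded gradient,

such that

$$(15)\qquad \forall s,t\in E,\quad \varphi\big[(s,f(s)),(t,f(t))\big]\ge c|t-s|^\alpha .$$

*Proof.*

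a) Put $m:=n-d$. Since $d-\lambda<D$, we can choose $\theta\in(\gamma,\sigma)$ and $\nu>0$ with

$$(16)\qquad d(1-\sigma)-\lambda<\nu<m(\sigma-\theta).$$

In particular, $\nu<m$. Let $\kappa$ be a large power of $2$ such that $\Lambda:=\kappa^\lambda$ is also an integral power of $2$. Set

$$\eta:=\kappa^{-\nu},\qquad \ell_q:=\kappa^{-q}\quad(q\ge0).$$

Until step d), constants do not depend on $\kappa$.

Number coordinates from $0$, and let $i(q)$ and $j(q)$ be the residues of $q$ modulo $d$ and modulo $m$. The $q$-th wave is

$$f_q(t):=\ell_q^{1+\theta}F(t_{i(q)}/\ell_q).$$

The $j$-th component of $f$ is defined as the sum of the $f_q$ with $j(q)=j$. The $C^{1,\gamma}$ norm of $f_q$ is at most $C\ell_q^{\theta-\gamma}$, which proves i).

Let $E$ be the set of $t$ such that $t_{i(q)}/\ell_q\in Z$ for all $q$. If $\lambda=0$, then $E=\mathbb R^d$. In general, $\Lambda$ divides $K:=\kappa^d$. The set $E$ contains every $t$ for which each $t_i/(2\pi\ell_i)$ has a base $K$ expansion in $[0,1]$ whose digits are all multiples of $\Lambda$. These points form a linear image of a self-similar set with $(K/\Lambda)^d$ pieces of ratio $1/K$. Its dimension$^{(2)}$ is $d-\lambda$, which proves ii).

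b) Define

$$Y_q(t,y):=\ell_q^{-1-\theta}\Big(y_{j(q)}-\sum_{k<q,\ j(k)=j(q)}f_k(t)\Big),$$

$$G(t,y):=\sum_{q\ge0}\ell_q^\alpha\Big(U(t_{i(q)}/\ell_q)+H(Y_q(t,y))\Big).$$

The $q$-th term vanishes at the origin, and its gradient is continuous and bounded by $C\ell_q^{\sigma-\theta}$. Hence $G$ is $C^1$ with bounded gradient.

Fix distinct $s,t\in E$. Put $x:=(s,f(s))$, $x':=(t,f(t))$ and $h:=\max_i|t_i-s_i|$. We abbreviate $s_{i(q)}/\ell_q$ and $t_{i(q)}/\ell_q$ to $s^q$ and $t^q$. The chain rule gives

$$(H\circ Y_q)[x,x']=H[Y_q(x),Y_q(x')]+H'(Y_q(x))\,Y_q[x,x'],$$

and we have

$$Y_q[x,x']=-\ell_q^{-1-\theta}\sum_{k<q,\ j(k)=j(q)}\ell_k^{1+\theta}F[s^k,t^k].$$

The resulting double series converges absolutely, because $|F[s^k,t^k]|\le2h/\ell_k$. Collecting the terms that contain the same $F[s^k,t^k]$, we find

$$(17)\qquad G[x,x']=\sum_{q\ge0}\ell_q^\alpha\Big(U[s^q,t^q]+\xi_qF[s^q,t^q]+H[Y_q(x),Y_q(x')]\Big),$$

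where

$$\xi_q:=-\sum_{r\ge1}\kappa^{-rm(\sigma-\theta)}H'(Y_{q+rm}(x)).$$

By the second inequality in (16), $|\xi_q|\le C\kappa^{-m(\sigma-\theta)}\le\eta/2$ for large $\kappa$. So (12) applies to every term of (17).

c) Choose $i_0$ with $|t_{i_0}-s_{i_0}|=h$. On the graph of $f$ we have

$$Y_q(t,f(t))=F(t^q)+e_q(t),\qquad e_q:=\ell_q^{-1-\theta}\sum_{r\ge1}f_{q+rm}.$$

The error satisfies

$$|e_q|\le C\kappa^{-m(1+\theta)},\qquad |e_q(t)-e_q(s)|\le C\kappa^{-m\theta}h/\ell_q .$$

When $i(q)=i_0$ we have $|t^q-s^q|=h/\ell_q$. Since $\nu<m$, conditions (13) then hold for large $\kappa$, and (14) applies to these terms. For the other terms we use (12) and $|t^q-s^q|\le h/\ell_q$. Thus

$$(18)\qquad G[x,x']\ge ch\sum_{i(q)=i_0}g_q-Ch\sum_{q\ge0}L_q,$$

where the gains and losses are

$$g_q:=\min\big(\ell_q^{\sigma-1}h,\ \eta\ell_q^\sigma\big),\qquad L_q:=\min\big(\eta\Lambda^{-1}\ell_q^{\sigma-1}h,\ \eta\ell_q^\sigma\big).$$

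Put

$$\chi:=\max\big(\kappa^{d(1-\sigma)-\lambda-\nu},\ \kappa^{-\sigma}\big).$$

By the first inequality in (16), $\chi\to0$ as $\kappa\to\infty$. Comparing the two entries of each minimum, we get

$$L_q\le\chi g_k\quad\text{if }k<q\le k+d,\qquad\qquad L_q\le\chi h\quad\text{if }q<d .$$

Every $q>i_0$ lies in exactly one interval $(k,k+d]$ with $i(k)=i_0$. Hence

$$\sum_qL_q\le d\chi\Big(h+\sum_{i(k)=i_0}g_k\Big).$$

d) We now fix $\kappa$ so large that the losses in (18) take at most half of the gains. The remaining loss is at most $Ch^2$. For $M$ large, the function $\varphi=M|t|^2+G$ therefore satisfies

$$\varphi[x,x']\ge h^2+ch\sum_{i(q)=i_0}g_q .$$

If $h\ge1$, the right-hand side is at least $h^\alpha$.

If $h<1$, take the first $q$ with $i(q)=i_0$ and $\eta\ell_q\le h$. Either $q<d$ or $\eta\ell_{q-d}>h$, and in both cases $\ell_q\ge\kappa^{-d}h$. So $g_q=\eta\ell_q^\sigma\ge ch^\sigma$. This proves (15). ■

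**Proof of Theorem 1.**

a) If $\gamma=1$, we first replace it by some $\gamma<1$ for which $\alpha\le\alpha_*$ still holds. Then $\gamma<\alpha_*-1<1$. On a bounded set, an $\alpha$-monotone map is also $\alpha_*$-monotone. Proposition 5, applied with the exponent $\alpha_*$, has $D=d$ and gives the result.

b) Here $\gamma<\sigma$ and $D>d$, so Proposition 7 applies with $\lambda=0$. Replacing $f$ by $\varepsilon f$ and $G(t,y)$ by $G(t,y/\varepsilon)$ leaves (15) unchanged. We can therefore make the norm of $f$ as small as we wish. Since $f$ is Lipschitz, after multiplying $\varphi$ by a constant we have

$$(19)\qquad \forall x,x'\in\Gamma,\quad \varphi[x,x']\ge|x'-x|^\alpha .$$

Let $A$ be the restriction of $\nabla\varphi$ to $\Gamma$. It is continuous, and adding (19) to the same inequality with $x$ and $x'$ exchanged gives (1).

For $u\in\mathbb R^n$, the function $\varphi-\langle u,\cdot\rangle$ tends to $+\infty$ at infinity on $\Gamma$. At a minimum point $\bar x$ we have $u\in A(\bar x)+N_\Gamma(\bar x)$. So $A+N_\Gamma$ is surjective.

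Finally, set

$$g(z):=\sup_{x\in\Gamma}\big(\varphi(x)+\langle A(x),z-x\rangle+|z-x|^\alpha\big).$$

This is a supremum of convex functions. For fixed $z$ and $x=(s,f(s))$, the expression in parentheses is at most $-c|s|^2+O(1+|s|^\alpha)$, so $g$ is finite. By (19), $g=\varphi$ on $\Gamma$, and (3) follows. ■

**Proof of Theorem 2.**

If $\gamma<\sigma$, the upper bound follows from Proposition 5 and $\dim_H\Gamma=d$. If $\gamma\ge\sigma$, we apply that proposition with exponents $\gamma'<\sigma$ increasing to $\sigma$.

If $\gamma<\sigma$ and $d<n$, Proposition 7 gives the lower bound. Indeed, $\nabla\varphi$ is $\alpha$-monotone on the graph of $f$ over $E$, and $d-\lambda$ can be taken as close to $\min(d,D)$ as we wish.

In the remaining cases the right-hand side of (4) is $d\sigma$, and a flat example suffices. Let $N\ge2$ and $K:=(2N)^{1/\sigma}$. To digits $a_k\in\{0,2,\dots,2N-2\}$ we associate

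$$x=\sum_{k\ge1}a_kK^{-k},\qquad p=\sum_{k\ge1}a_k(2N)^{-k}.$$

If two sequences first differ at index $k$, with $a_k>a_k'$, then

$$p-p'\ge(2N)^{-k},\qquad 0<x-x'\le2NK^{-k}.$$

So $x\mapsto p$ is $\alpha$-monotone. The product of $d$ copies of this map is $\alpha$-monotone on a subset of $\mathbb R^d\subset\mathbb R^n$ of dimension$^{(2)}$ $d\sigma\log N/\log(2N)$. This tends to $d\sigma$ as $N\to\infty$. ■

**Proof of Corollary 3.**

a) If $\alpha\le1+1/n$, Proposition 5 with $d=n$ and $\gamma=0$ gives $\mathcal H^1(\operatorname{Dom}A)=0$. A connected set with two points has positive $\mathcal H^1$-measure. The converse is Theorem 1 b) with $d=1$ and $\gamma=0$.

b) The set $S_\alpha(g)$ is a countable union of sets of the following kind: for some integer $k$, the set has diameter less than $1/k$, and at each of its points the defining inequality holds with $c=1/k$ on the ball of radius $1/k$. On such a set, the map $x\mapsto p$ satisfies (1). Theorem 1 a) gives necessity, and (3) gives sufficiency. ■

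**Proof of Theorem 4.**

a) If $\alpha>1+\gamma$, then $\alpha>\alpha_*$ for large $n$. We place the example of Theorem 1 b) in an $n$-dimensional subspace of $X$, and extend the functionals $A(x)$ by composing them with a bounded projection onto that subspace.

b) Let $\alpha\le1+\gamma$, and suppose that $\operatorname{Dom}A$ contains such a submanifold. It then contains a $C^{1,\gamma}$ arc $x:[0,1]\to X$ with $\|x(t)-x(s)\|\ge c|t-s|$. Let $M$ bound both the derivative of the arc and the $\gamma$-Hölder constant of that derivative. After restricting functionals to the closed linear span of the arc, we may assume that $X$, and hence $X^*$, is separable.

Let $\varepsilon>0$, and cover $X^*$ by countably many balls of radius $\varepsilon$. By Baire's theorem, one of these balls meets $A(x(t))$ for all $t$ in a dense subset of some interval $I$. Subtracting its centre from $A$ does not affect (1), so we may assume that the centre is $0$.

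Divide $I$ into $N$ parts of length $\delta$, and let $x_0,\dots,x_N$ be the images of the division points. Approximate these by points of the dense subset, and choose values $p_i$ of $A$ there with $\|p_i\|\le\varepsilon$. Up to an arbitrarily small error, (1) gives

$$cN\delta^\alpha\le\sum_{i=0}^{N-1}\langle p_{i+1}-p_i,\ x_{i+1}-x_i\rangle .$$

We sum by parts and use $\|x_{i+1}-2x_i+x_{i-1}\|\le M\delta^{1+\gamma}$. The right-hand side is then at most $2\varepsilon M\delta+N\varepsilon M\delta^{1+\gamma}$. Hence

$$c\le2\varepsilon M\delta^{2-\alpha}/|I|+\varepsilon M\delta^{1+\gamma-\alpha}.$$

Letting $\delta\to0$, we get $c\le\varepsilon M$. Neither $c$ nor $M$ depends on $\varepsilon$, so this is a contradiction. ■

## Notes

(1) A $d$-dimensional $C^{1,\gamma}$ submanifold is a nonempty set that is locally the graph, over an open subset of a $d$-dimensional subspace, of a $C^1$ map whose derivative is $\gamma$-Hölder. For $\gamma=0$ this just means $C^1$. The $C^{1,\gamma}$ norm of $f$ is the sum of the uniform norms of $f$ and its derivative and the $\gamma$-Hölder constant of the derivative. We write $N_\Gamma(x)$ for the normal space to $\Gamma$ at $x$, $\mathcal H^s$ for Hausdorff outer measure, and $\dim_H$ for Hausdorff dimension.

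(2) A self-similar subset of $\mathbb R^d$ made of $k$ copies of itself with ratio $1/K$, and satisfying the open set condition, has Hausdorff dimension $\log k/\log K$ (Hutchinson (1981)). In both applications the condition holds with an open cube.

## References

Alberti, G., Ambrosio, L. & Cannarsa, P.
1992. On the singularities of convex functions. Manuscripta Math. 76, 421-435.

Aubin, J.-P.
1983. Variational inequalities revisited. IIASA Working Paper WP-83-43, Laxenburg.

Bates, S. M.
1993. Toward a precise smoothness hypothesis in Sard's theorem. Proc. Amer. Math. Soc. 117, 279-283.

Hutchinson, J. E.
1981. Fractals and self-similarity. Indiana Univ. Math. J. 30, 713-747.

Kuiper, N. H.
1955. On $C^1$-isometric imbeddings I, II. Indag. Math. 17, 545-556 and 683-689.

Lewicka, M.
2022. The Monge-Ampère system: convex integration in arbitrary dimension and codimension. arXiv preprint.

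Liu, L., Moursi, W. M. & Vanderwerff, J.
2022. Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting. arXiv:2205.09040.

Nash, J.
1954. $C^1$ isometric imbeddings. Ann. of Math. 60, 383-396.

Norton, A.
1986. A critical set with nonnull image has large Hausdorff dimension. Trans. Amer. Math. Soc. 296, 367-376.

Whitney, H.
1935. A function not constant on a connected set of critical points. Duke Math. J. 1, 514-517.

Zălinescu, C.
1983. On uniformly convex functions. J. Math. Anal. Appl. 95, 344-374.
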